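# An Optimal Iteration Bound for Deterministic Active Set Methods on Bilateral Problems with T-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many reduced systems of equations a deterministic active set method needs, in the worst case, to solve a variational inequality with $n$ unknowns and two-sided bounds. The operator is continuous and strictly T-monotone on $\mathbb R^n$, and its reduced systems are assumed to be solvable. The answer is exactly $2n$. The primal-dual active set method, with its parameter above an explicit threshold or infinite, reaches the solution after at most $2n$ systems from empty active sets, and after at most $2n+1$ from any start. Conversely, every deterministic method that accesses the operator only through these systems needs $2n$ of them on some Lipschitz, strongly monotone instance. If the operator is also nondecreasing along a known positive direction, a different selection rule needs at most $n+1$ systems, and this number is again optimal.

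## 1. Introduction

Bilateral variational inequalities with T-monotone operators arise from monotone discretizations of reaction-diffusion problems with obstacles, and from stopping games. Active set methods are a standard way to solve them. Such a method fixes some unknowns at their bounds, solves the equations belonging to the other unknowns, and revises its choice. The natural measure of its cost is the number of these *reduced systems*.

The unilateral case is well understood. Chandrasekaran [4] treated Z-matrices with a linear number of systems, and Tamir [16] extended this to nonlinear Z-functions. Hintermüller, Ito, and Kunisch [8] proved monotone convergence of the primal-dual active set method for M-matrices. Foniok et al. [5, 6] showed that every simple principal pivoting rule takes at most $2n$ steps on a unilateral M-matrix problem.

With two bounds the iterates need not be monotone, and the published results that we know follow three routes.

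- The primal-dual method has been analyzed with merit functions, under symmetry or diagonal dominance conditions [9, 10].
- Parametric pivoting takes a linear number of steps for certain classes of quadratic programs [13].
- Howard's algorithm restores monotonicity by nesting two loops [2]. This gives a quadratic bound on the number of systems. The recent algorithm of Le [11] for finite stopping games is also nested, and its bound is also quadratic.

He and Yang [7, Theorem 9] carried the third route over to strictly T-monotone operators and obtained a bound of $n+1$ outer iterations. Each of those iterations is a complete unilateral obstacle problem, so their result amounts to $O(n^2)$ reduced systems. They also transfer the bound to the primal-dual method by identifying it with Howard's algorithm. That identification fails for two-sided bounds: the primal-dual method can cycle when its parameter $c$ is small (Example 17).

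In this paper we replace the quadratic bound by the exact worst-case count. Throughout, the operator is continuous and strictly T-monotone, and the reduced systems are solvable.

1. For $c$ above an explicit threshold, the primal-dual active set method needs at most $2n$ reduced systems from empty active sets (Theorem 10). No linearity, smoothness, symmetry, or diagonal dominance is used.
2. No deterministic active set method has a smaller worst case, even on Lipschitz, strongly monotone operators (Theorem 15). Thus the count $n+1$ is unattainable in general for $n\ge2$.
3. Under a discrete maximum principle, $n+1$ systems suffice with another selection rule, and $n+1$ are necessary (Theorems 11 and 16).

The lower bounds use adversary arguments. The closest ones known to us are the bounds of $n$ queries for certain unique sink orientations [3, 17], which concern one-sided problems and an oracle that returns only signs. Here the method sees the exact primal and dual vectors, and the adversary must produce an actual T-monotone operator.

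Section 2 collects the basic properties of the problem, and Section 3 states the algorithms. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains two examples, and Section 7 concludes.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. Inequalities between vectors are componentwise, $v^+=\max\{v,0\}$, and $|\cdot|$ is the Euclidean norm. We write $(t,x_{-i})$ for the vector $x$ with its $i$th entry replaced by $t$.

**Definition 1.** A map $f:\mathbb R^n\to\mathbb R^n$ is *strictly T-monotone* if
$$\langle f(x)-f(y),(x-y)^+\rangle>0\quad\text{whenever }(x-y)^+\neq0 .$$
It is *strongly monotone* if $\langle f(x)-f(y),x-y\rangle\ge\mu|x-y|^2$ for some $\mu>0$ and all $x,y$.

**Problem 2.** Let $\phi<\psi$, let $K=\{x:\phi\le x\le\psi\}$, and let $f$ be continuous and strictly T-monotone. Find $x\in K$ such that $\langle f(x),v-x\rangle\ge0$ for all $v\in K$. Equivalently,
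$$x\in K,\qquad f_i(x)\le0\ \text{ if }x_i>\phi_i,\qquad f_i(x)\ge 0\ \text{ if }x_i<\psi_i. \tag{1}$$

Unknowns with $\phi_i=\psi_i$ can be eliminated, so the strict inequality $\phi<\psi$ is no restriction. The next lemma is standard; compare [7, Lemmas 4 and 5] and [15].

**Lemma 3.** *A continuous, strictly T-monotone map $f$ has the following properties.*

- **(Z)** *If $x\le y$ and $x_i=y_i$, then $f_i(x)\ge f_i(y)$.*
- **(C)** *If for every $i$ either $x_i\le y_i$ or $f_i(x)\le f_i(y)$, then $x\le y$.*

*Conversely, a strongly monotone map with property (Z) is strictly T-monotone.*

*Proof.* For (Z), let $\delta>0$. Then $(x+\delta e_i-y)^+=\delta e_i$, so $f_i(x+\delta e_i)>f_i(y)$. Now let $\delta\to0$.

The hypothesis of (C) gives $\langle f(x)-f(y),(x-y)^+\rangle\le0$, and hence $(x-y)^+=0$.

For the converse, put $z=\max\{x,y\}$, so that $z-y=(x-y)^+$. By (Z), $f_i(x)\ge f_i(z)$ whenever $x_i>y_i$. Therefore
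$$\langle f(x)-f(y),z-y\rangle\ge\langle f(z)-f(y),z-y\rangle\ge\mu|z-y|^2.\qquad\square$$

By (C), $f_i$ is strictly increasing in $x_i$. Problem 2 has a solution by Brouwer's theorem, applied to the map that sends $x$ to the projection of $x-f(x)$ onto $K$. The solution is unique by (1) and (C). We denote it by $x^*$ or $x^*(f)$.

**Definition 4.** A *pair* $(L,U)$ consists of two disjoint subsets of $N$. Its *reduced system* is
$$x_L=\phi_L,\qquad x_U=\psi_U,\qquad f_i(x)=0\quad\text{for }i\in I:=N\setminus(L\cup U). \tag{2}$$
A solution $x$ of (2) is the *basic point* of the pair, and $(x,f(x))$ is its *answer*. A *deterministic active set method* knows $\phi$ and $\psi$ and chooses each pair as a function of the previous answers. Its *cost* on $f$ is the number of pairs chosen up to and including the first one whose basic point is $x^*$.

By (C), a pair has at most one basic point. **We assume throughout that every pair has one.** Such an assumption is needed for the methods to be defined, as $f(x)=e^x$ shows, and it is implicit in [7]. It holds when $f$ is continuous and strongly monotone, because such maps, and their restrictions in (2), are bijective [12, Section 6.4].

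**Lemma 5.** *Let $E\subseteq N$, and let $\chi_i\in\{\phi_i,\psi_i\}$ for all $i\in N$. There is a vector $w$ with $w_E=\chi_E$ and*
$$w_i\ge\chi_i,\qquad f_i(w)\ge0,\qquad (w_i-\chi_i)f_i(w)=0\qquad\text{for }i\notin E .$$

*Proof.* We use the procedure of [4, 16]. Let $S_0=N\setminus E$. Let $w^p$ be the basic point that equals $\chi$ on $E\cup S_p$ and satisfies $f_i=0$ elsewhere, and put $S_{p+1}=\{i\in S_p:f_i(w^p)\ge0\}$.

The vectors $w^p$ and $w^{p+1}$ agree on $E\cup S_{p+1}$, and elsewhere $f_i(w^p)\le0=f_i(w^{p+1})$. By (C), $\chi=w^0\le w^1\le\cdots$. Eventually $S_{p+1}=S_p$, and then $w=w^p$ has the required properties. $\square$

## 3. Active Set Methods for the Bilateral Problem

The first method is the primal-dual active set method of [7, Algorithm 1]. We allow $c=\infty$, with the convention $\infty\cdot0=0$.

> **Algorithm 1** (primal-dual active set method).
>
> *Step 1.* Choose $c\in(0,\infty]$ and a pair $(L_1,U_1)$. Set $k=1$.
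>
> *Step 2.* Compute the basic point $x^k$ of $(L_k,U_k)$ and $\lambda^k=f(x^k)$. Stop if $x^k$ satisfies (1).
>
> *Step 3.* Set
> $$L_{k+1}=\{i:\lambda_i^k>c(x_i^k-\phi_i)\},\qquad U_{k+1}=\{i:\lambda_i^k<c(x_i^k-\psi_i)\}.$$
> Increase $k$ by one and go to Step 2.

An initial guess $x^0\in K$, $\lambda^0=0$ gives $L_1=U_1=\emptyset$. The threshold for $c$ is
$$c_*=\max_{x\text{ basic}}\ \max_{i\in N}\ \frac{f_i(\psi_i,x_{-i})-f_i(\phi_i,x_{-i})}{\psi_i-\phi_i}. \tag{3}$$

**Remark 6.** The number $c_*$ is finite, since there are at most $3^n$ basic points. For $f(x)=Ax-b$ it equals $\max_i a_{ii}$. It need not be known: the choice $c=\infty$ always satisfies $c\ge c_*$, and it simply forbids direct moves between $L$ and $U$.

The second method applies when a vector $d>0$ is known such that
$$f(x+td)\ge f(x)\qquad\text{for all }x\in\mathbb R^n,\ t\ge0. \tag{4}$$
This is a discrete maximum principle.

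> **Algorithm 2** (largest violation rule).
>
> *Step 1.* Set $L=U=\emptyset$.
>
> *Step 2.* Compute the basic point $x$ of $(L,U)$. Stop if $x\in K$.
>
> *Step 3.* Let $\delta^-=\max_i(\phi_i-x_i)^+/d_i$ and $\delta^+=\max_i(x_i-\psi_i)^+/d_i$. If $\delta^->0$, add the indices attaining $\delta^-$ to $L$. If $\delta^+>0$, add those attaining $\delta^+$ to $U$. Go to Step 2.

**Remark 7.** Fixing variables permanently is a classical device in resource allocation [1]. The vector $d$ plays a role similar to that of the $n$-step vectors used for linear problems in [13, 14].

## 4. Convergence Results

In the analysis of Algorithm 1 we assume $c\ge c_*$ and ignore the stopping test, so that the sequence is infinite. We write $I_k=N\setminus(L_k\cup U_k)$. The problem and the algorithm are invariant under the reflection that replaces $f(x)$ by $-f(-x)$ and $(\phi,\psi)$ by $(-\psi,-\phi)$. This reflection interchanges $L_k$ and $U_k$.

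**Lemma 8.** *Let $x^k\le w$ and $f_i(w)\ge0$.*

*(a) If $i\in U_{k+1}$, then $w_i>\psi_i$.*

*(b) If $w_i=\phi_i$ and $f_i(w)>0$, then $i\in L_{k+1}$.*

*Proof.* (a) If $i\in I_k$, Step 3 gives $\psi_i<x_i^k\le w_i$. In the other two cases we claim that
$$f_i(\psi_i,x^k_{-i})<0. \tag{5}$$
For $i\in U_k$, this is the test $\lambda_i^k<0$ of Step 3. For $i\in L_k$, the parameter $c$ must be finite and $\lambda_i^k<-c(\psi_i-\phi_i)$, so (5) follows from (3).

Suppose now that $w_i\le\psi_i$. Monotonicity in $x_i$ and (Z) give
$$f_i(w)\le f_i(\psi_i,w_{-i})\le f_i(\psi_i,x^k_{-i})<0,$$
which is a contradiction.

(b) We have $x_i^k\le\phi_i$. If equality holds, then $\lambda_i^k\ge f_i(w)>0$ by (Z). Otherwise $i\in I_k$ and $\lambda_i^k=0>c(x_i^k-\phi_i)$. In both cases $i\in L_{k+1}$. $\square$

We call the $2n$ statements "$i\in L$" and "$i\in U$" the *switches*. A switch *settles at step $k$* if it has one truth value for $(L_k,U_k)$ and the opposite value for every later pair. A switch can settle at most once.

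**Lemma 9.** *If $x^k\ne x^*$, then some switch settles at step $k$.*

*Proof.* Suppose that no switch settles at step $k$. Let $E$ consist of the indices that lie in $L_j$ for all $j\ge k$, together with those that lie in $U_j$ for all $j\ge k$. Put $J=N\setminus E$, and let $y$ be the basic point of $(L_k\cap E,U_k\cap E)$.

Apply Lemma 5 with $\chi_i=\psi_i$ for $i\in U_k$ and $\chi_i=\phi_i$ otherwise. We show by induction that the resulting vector $w$ satisfies
$$x^j\le w\qquad\text{for all }j\ge k. \tag{6}$$
There are four kinds of indices.

- For $i\in E$, we have $x^j_i=w_i$.
- For $i\in J\cap L_j$, we have $x_i^j=\phi_i\le w_i$.
- For $i\in J\cap U_j$, we have $x_i^j=\psi_i\le w_i$. This follows from the choice of $\chi$ if $j=k$, and from Lemma 8(a) and $x^{j-1}\le w$ if $j>k$.
- For $i\in I_j\subseteq J$, we have $f_i(x^j)=0\le f_i(w)$.

Property (C) now gives (6).

Assume that $f_i(w)>0$ for some $i\in J$. Then $w_i=\chi_i$. If $i\in U_k$, then $w_i=\psi_i$, and Lemma 8(a) with (6) gives $i\notin U_j$ for all $j>k$. So the switch "$i\in U$" settles at step $k$. If $i\notin U_k$, then $w_i=\phi_i$, and Lemma 8(b) gives $i\in L_j$ for all $j>k$. Since $i\notin E$, we have $i\notin L_k$, so the switch "$i\in L$" settles at step $k$. Both cases are excluded.

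Hence $f_J(w)=0$, that is, $w=y$. We have shown that $x^k\le y$ and $y\ge\phi$. The reflection leaves $E$ unchanged and gives $x^k\ge y$ and $y\le\psi$. Thus $x^k=y\in K$ and $\lambda^k_J=0$.

Finally, an index of $E$ lies in $L_k\cap L_{k+1}$ or in $U_k\cap U_{k+1}$. In the first case $x_i^k=\phi_i$ and $\lambda_i^k>0$. In the second case $x_i^k=\psi_i$ and $\lambda_i^k<0$. Therefore $x^k$ satisfies (1). $\square$

**Theorem 10.** *Let $f$ be continuous and strictly T-monotone with solvable reduced systems, and let $c_*\le c\le\infty$. Then Algorithm 1 stops at $x^*$*

*(a) after at most $2n+1$ reduced systems, for every initial pair;*

*(b) after at most $2n$ reduced systems, if $L_1=U_1=\emptyset$.*

*Proof.* By Lemma 9, at most $2n$ steps have $x^k\neq x^*$. This proves (a).

For (b), suppose $x^1\ne x^*$. The switch that settles at step 1 puts an index $i$ permanently into one of the two active sets. The other switch of $i$ is then false at every step and never settles. Hence at most $2n-1$ steps have $x^k\ne x^*$. $\square$

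Only continuity, (Z), (C), and solvability were used. In particular, Theorem 10 also holds for continuous M-functions [15] with solvable reduced systems.

**Theorem 11.** *Let $f$ be as in Theorem 10 and satisfy (4). Let $s$ be the number of components of $x^*$ that lie on a bound. Then Algorithm 2 stops at $x^*$ after at most $s+1\le n+1$ reduced systems.*

*Proof.* We show that $x^*_L=\phi_L$ and $x^*_U=\psi_U$ at all times. Assume this for the current pair, with basic point $x$, and let $w=x+\delta^-d$. Then $w\ge\phi$.

For $i\in L\cup U$ we have $x_i^*=x_i\le w_i$. For any other $i$, either $x_i^*=\phi_i\le w_i$, or $f_i(x^*)\le0=f_i(x)\le f_i(w)$ by (1) and (4). So (C) and the reflected argument give
$$x-\delta^+d\le x^*\le x+\delta^-d .$$
If $x\in K$, this says that $x=x^*$. Otherwise Step 3 adds at least one new index. An index added to $L$ satisfies $x_i^*\le x_i+\delta^-d_i=\phi_i$, and an index added to $U$ satisfies $x_i^*\ge\psi_i$. Thus the assertion is preserved, and Step 3 is executed at most $s$ times. $\square$

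## 5. Optimality Results

We take $\phi_i=0$ and $\psi_i=1$. Any other box is obtained by replacing $f$ with $S^{-1}f(S^{-1}(x-\phi))$, where $S=\operatorname{diag}(\psi-\phi)$.

The proof of the bound $2n$ is an induction over the bounds that may still be active. We therefore allow any finite index set $N$, including the empty one.

**Definition 12.** For $A,B\subseteq N$, let $\mathcal C(N,A,B)$ be the class of maps $g:\mathbb R^N\to\mathbb R^N$ with the following properties.

(i) The map $g$ is Lipschitz and strongly monotone, it satisfies (Z), and $g(x)-x$ is bounded.

(ii) We have $g_i(x)<0$ if $i\notin A$ and $x_i<1/3$, and $g_i(x)>0$ if $i\notin B$ and $x_i>2/3$.

A pair is *admissible* if $L\subseteq A$ and $U\subseteq B$. A finite nonempty family in $\mathcal C(N,A,B)$ is *$p$-hard* if every deterministic active set method that uses only admissible pairs has cost greater than $p$ on some member of the family.

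By (ii),
$$x_i\ge1/3\quad(i\notin A)\qquad\text{at $x^*(g)$ and at all admissible basic points.} \tag{7}$$
The reflection $g(x)\mapsto-g(\mathbf 1-x)$, where $\mathbf 1=(1,\dots,1)$, interchanges $A$ and $B$.

Consider finitely many maps $g$, each in a class $\mathcal C(N',A',B')$ with $N'\subseteq N$, $A'\subseteq A$, and $B'\subseteq B$. Their *envelopes* $l_i(t)$ and $h_i(t)$ are the infimum and the supremum of the set consisting of $t-\frac12$ and all values $g_i(x)$ with $i\in N'$ and $x_i=t$.

The functions $t\mapsto g_i(t,x_{-i})$ have difference quotients between two common positive constants, and they stay within a common distance of $t$. Both facts pass to $l_i$ and $h_i$. The signs in (ii) pass to them as well, and they remain strict because $l_i$ and $h_i$ are strictly increasing. Hence the diagonal maps $l=(l_i(x_i))_i$ and $h=(h_i(x_i))_i$ belong to $\mathcal C(N,A,B)$.

Below, $\Delta$ denotes the difference of the values at two arbitrary points. We put $\pi(t)=\min\{1,\max\{0,t\}\}$. Since $\pi$ is nondecreasing and 1-Lipschitz,
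$$\Delta\pi(u)\,\Delta u\ge(\Delta\pi(u))^2,\qquad\text{and}\qquad \Delta p\,\Delta u\ge\tfrac12\big((\Delta p)^2-(\Delta v)^2\big)\quad\text{for }p=\pi(u-v). \tag{8}$$

The next lemma lets us hide a map $g$ behind its envelopes.

**Lemma 13.** *Let $l\le g\le h$ belong to $\mathcal C(N,A,B)$, and let $\rho\in\mathbb R^N$ be nonnegative. Let $b,\theta,\tau:\mathbb R^N\to[0,1]$ be Lipschitz, with $b$ and $\tau$ nonincreasing and $\theta$ nondecreasing. Let $P:\mathbb R^N\to\mathbb R^N$ be bounded and Lipschitz, with property (Z) and*
$$\langle\Delta P,\Delta x\rangle\ge(\Delta b)^2+(\Delta\theta)^2+(\Delta\tau)^2. \tag{9}$$
*Assume that $P_i=\rho_i=0$ for $i\notin A$, and that $P_i(x)\ge0$ when $i\notin B$ and $x_i>2/3$. Then, for all sufficiently large $\kappa$,*
$$f=\kappa P+(1-b)\big[(1-\theta)g+\theta l\big]+bh+\tau\rho \tag{10}$$
*belongs to $\mathcal C(N,A,B)$.*

*Proof.* Write $f=\kappa P+F(x;\xi(x))$ with $\xi=(b,\theta,\tau)$. For fixed $\xi$, the map $F$ is a convex combination of $g,l,h$ plus $\tau\rho$. So it satisfies (Z) and is strongly monotone with a modulus $\mu$ independent of $\xi$.

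As $g-l$ and $h-g$ are bounded, $F$ is Lipschitz in $\xi$ with a constant $\Lambda$ independent of $x$. By (9),
$$\langle\Delta f,\Delta x\rangle\ge\kappa|\Delta\xi|^2+\mu|\Delta x|^2-\Lambda|\Delta\xi|\,|\Delta x|\ge\tfrac\mu2|\Delta x|^2\qquad\text{if }\kappa\ge\frac{\Lambda^2}{2\mu}.$$

The map $F$ is nondecreasing in $b$ and $\tau$ and nonincreasing in $\theta$, so $f$ satisfies (Z). It is clear that $f$ is Lipschitz and that $f(x)-x$ is bounded. Property (ii) follows from the assumptions on $P$ and $\rho$. $\square$

Define
$$\Phi(A,B)=\begin{cases}|A|+|B|-1&\text{if }A\cap B\ne\emptyset,\\ |A|+|B|&\text{otherwise.}\end{cases}$$

**Lemma 14.** *Every class $\mathcal C(N,A,B)$ contains a $\Phi(A,B)$-hard family.*

*Proof.* We use induction on $|A|+|B|$. If $A=B=\emptyset$, take the single map $x-\frac12\mathbf 1$.

Otherwise write $\Phi=\Phi(A,B)$. For each admissible first pair we construct a finite family that defeats all methods starting with this pair. The union of these families is $\Phi$-hard.

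**Case 1: the first pair is not $(\emptyset,\emptyset)$.** After a reflection we may assume that its lower set contains an index $j$. Take a $\Phi(A\setminus\{j\},B)$-hard family in $\mathcal C(N,A\setminus\{j\},B)$, with envelopes $l,h$. For each member $g$, define $f$ by (10) with
$$b=\pi(1-3x_j),\qquad P=-3b\,e_j,\qquad\theta=\tau=0,\qquad\rho=0,$$
and one common large $\kappa$. Lemma 13 applies by (8).

We have $f=g$ where $x_j\ge1/3$. By (7), $x^*(f)=x^*(g)$, and admissible pairs with $j\notin L$ have the same answer for $f$ and $g$. Where $x_j=0$, the map $f$ does not depend on $g$. So a pair with $j\in L$ has an answer independent of $g$, and its basic point is not $x^*(f)$.

The first $\Phi$ steps of the given method on $f$ can therefore be simulated by a method for $g$, which submits only the pairs with $j\notin L$. There are at most $\Phi-1\le\Phi(A\setminus\{j\},B)$ of these. For some $g$ none of them yields the solution, and so the cost on $f$ exceeds $\Phi$.

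**Case 2: the first pair is $(\emptyset,\emptyset)$.** If $A=B$, let $C=A$. Otherwise we may assume, after a reflection, that $A\setminus B\neq\emptyset$, and we let $C$ consist of one element of $A\setminus B$. Number the indices so that $C=\{1,\dots,m\}$.

The maps below have two parameters $0\le k<a\le m$. At the solution, the index $a$ will lie on its lower bound and the indices $1,\dots,k$ will not. Put
$$A_{a,k}=A\setminus\{1,\dots,k,a\},\qquad B_a=B\setminus\{a\},\qquad \Phi_{a,k}=\Phi(A_{a,k},B_a).$$
Then
$$\Phi_{a,k}\ge\Phi-k-2,\qquad\Phi_{m,m-1}=\Phi-m. \tag{11}$$
Indeed, if $A\ne B$, then $m=1$ and $\Phi_{1,0}=\Phi-1$. If $A=B$, then $\Phi=2m-1$, $|A_{a,k}|+|B_a|=2m-k-2$, and $A_{m,m-1}=\emptyset$.

*Step 1: the construction.* Choose $\Phi_{a,k}$-hard families $\mathcal G_{a,k}\subseteq\mathcal C(N\setminus\{a\},A_{a,k},B_a)$, and let $l,h$ be the envelopes of their union. Choose $R\ge1$ such that
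$$t-R\le l_i(t)\le h_i(t)\le t+R\qquad\text{for all }i,t.$$
All components of all basic points of these maps are then at most $R$. Extend each $g\in\mathcal G_{a,k}$ to $\mathbb R^N$ by the component $g_a=h_a(x_a)$. The extension lies in $\mathcal C(N,A,B)$, between $l$ and $h$.

Let $\gamma=1+m(R+1)^2$. Define $\omega_m,\dots,\omega_1$, in this order, by
$$\omega_j=m\gamma+m\sum_{j<i\le m}\omega_i .$$
Then put $M_0=1$ and, for $j=1,\dots,m$,
$$D_j=R+m\gamma M_{j-1}^2+m\sum_{1\le i<j}\omega_iM_i^2,\qquad M_j=M_{j-1}+3D_j. \tag{12}$$
Let $\rho_i=-h_i(-D_i)\ge0$ for $i\in C$, and $\rho_i=0$ otherwise. None of these constants depends on $a$, $k$, or $g$.

For given $(a,k)$, define
$$\tau=\pi(-x_a/D_a),\qquad\theta=\pi(x_a),$$
$$v_j=M_j\tau+\sum_{1\le i<j}p_i,\qquad p_j=\pi(1-3x_j-v_j)\qquad(j=1,\dots,k),$$
$$b=\pi\Big(M_k\tau+\sum_{1\le j\le k}p_j\Big),\qquad q_i=\pi\big(x_i-R+(R+1)b\big)\qquad(i\in C\setminus\{a\}),$$
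and
$$P_i=\begin{cases}q_i-6\omega_ip_i,&1\le i\le k,\\ q_i,&k<i\le m,\ i\ne a,\\ 1-\tau+\theta,&i=a,\\ 0,&i\notin C.\end{cases}$$

*Step 2: the hypotheses of Lemma 13.* The function $v+\pi(1-3t-v)$ is nondecreasing in $v$ and nonincreasing in $t$. Also $v_1=M_1\tau$ and $v_{j+1}=v_j+p_j+3D_{j+1}\tau$. By induction, $v_j$ and $v_j+p_j$ are nonincreasing functions of $x$, and hence so is $b$.

It follows that $-p_i$ and $q_i$ are nonincreasing in every variable other than $x_i$. Since $P_a$ depends only on $x_a$, the map $P$ satisfies (Z). The sign conditions hold because $C\subseteq A$ and because $p_i=0$ when $x_i\ge1/3$.

It remains to prove (9). By (8),
$$\Delta P_a\Delta x_a\ge D_a(\Delta\tau)^2+(\Delta\theta)^2,\qquad \Delta q_i\Delta x_i\ge-(R+1)^2(\Delta b)^2,$$
$$-6\Delta p_j\Delta x_j\ge(\Delta p_j)^2-(\Delta v_j)^2 .$$
As $k+1\le m$, the Cauchy–Schwarz inequality gives
$$(\Delta v_j)^2\le m\Big(M_j^2(\Delta\tau)^2+\sum_{i<j}(\Delta p_i)^2\Big),\qquad (\Delta b)^2\le m\Big(M_k^2(\Delta\tau)^2+\sum_{j\le k}(\Delta p_j)^2\Big).$$
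So the left side of (9) minus its right side is at least
$$\Big(D_a-1-m\gamma M_k^2-m\sum_{j\le k}\omega_jM_j^2\Big)(\Delta\tau)^2+\sum_{j\le k}\Big(\omega_j-m\gamma-m\sum_{j<i\le k}\omega_i\Big)(\Delta p_j)^2 .$$
All coefficients are nonnegative, by $k<a$, (12), and the choice of the $\omega_j$.

Fix one $\kappa>R$ that is large enough in Lemma 13 for all the finitely many triples $(a,k,g)$. Our family consists of the resulting maps $f=f^{a,k,g}$ in (10).

*Step 3: the answers for fixed $(a,k)$.* If $x_a\ge0$, then $f_a(x)\ge\kappa-R>0$. If $x_a\le0$, then
$$f_a(x)=\kappa(1-\tau)+h_a(x_a)+\tau\rho_a .$$
This expression depends only on $x_a$, is strictly increasing, and vanishes at $-D_a$. Thus $f_a(x)=0$ exactly when $x_a=-D_a$.

Consider the set where $x_a=0$, $x_1,\dots,x_k\ge1/3$, and $x_i\le R$ for $i\in C$. There $\tau$, $\theta$, $b$, and all $p_j$ and $q_i$ vanish. Hence $f_i=g_i$ for $i\ne a$, and $f_a=\kappa+h_a(0)>0$. By (7), $x^*(f)$ is $x^*(g)$ extended by $x_a=0$.

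Call an admissible pair *open* if $a\in L$ and $L\cap\{1,\dots,k\}=\emptyset$, and *closed* otherwise.

For an open pair, $(L\setminus\{a\},U)$ is admissible for $\mathcal G_{a,k}$. Its basic point for $g$, extended by $x_a=0$, lies in the set just described. So it is the basic point for $f$. The answer for $g$ determines the answer for $f$, and either both give the solution or neither does.

For a closed pair there are three possibilities at the basic point.

- If $a\notin L\cup U$, then $x_a=-D_a$, so $\tau=b=1$.
- If $a\in U$, then $\theta=1$.
- If $j\in L$ for some $j\le k$, then $v_j+p_j=v_j+\pi(1-v_j)\ge1$, so $b=1$.

In each case the coefficient $(1-b)(1-\theta)$ of $g$ in (10) vanishes. The answer is therefore the same for all $g\in\mathcal G_{a,k}$. The basic point is not $x^*(f)$, because $x_a\neq0$, or $x_j=0$ for some $j\le k$.

*Step 4: answers that do not reveal $(a,k)$.* Let $y_i=-D_i$ for $i\in C$, and let $y_i$ be the zero of $h_i$ for $i\notin C$. At $y$ we have $\tau=b=1$ and $\theta=0$. Moreover, $p_j=0$ because $v_j\ge1+3D_j$, and $q_i=\pi(1-D_i)=0$. Hence $P(y)=0$ and $f(y)=h(y)+\rho=0$. So the pair $(\emptyset,\emptyset)$ has the same answer for the whole family.

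Next let $1\le r\le k$, and consider points with $x_r=\dots=x_m=0$. There $\tau=\theta=0$, and the functions $p_1,\dots,p_r$ do not depend on $(a,k)$. Since $v_r+p_r\ge1$, we have $b=1$ and $p_j=0$ for $r<j\le k$. Consequently $f=\kappa P+h$, with
$$P_i=\pi(x_i+1)-6\omega_ip_i\quad(1\le i\le r),\qquad P_i=1\quad(r<i\le m).$$
The last formula includes $i=a$. So a pair with $\{r,\dots,m\}\subseteq L$ has the same answer for all members of the family with $k\ge r$.

*Step 5: the adversary.* Give the common answer to the first pair, and set $k=0$. While $k<m-1$, inspect the next pair $(L,U)$ of the method.

- If $\{k+1,\dots,m\}\subseteq L$, give the common answer of Step 4 with $r=k+1$, and increase $k$ by one.
- Otherwise choose $a\in\{k+1,\dots,m\}\setminus L$ and stop.

If $k$ reaches $m-1$, choose $a=m$.

For the resulting $(a,k)$, all answers given so far are correct for every $f^{a,k,g}$. The first $k+2$ pairs are closed if the procedure stopped early. Otherwise the first $m$ pairs are closed.

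By Step 3, the first $\Phi$ steps of the method on $f^{a,k,g}$ can be simulated by a method for $g\in\mathcal G_{a,k}$ that makes one request for each open pair. By (11), there are at most $\Phi_{a,k}$ such requests. For some $g$ none of them yields the solution, and so the cost on $f^{a,k,g}$ exceeds $\Phi$. $\square$

**Theorem 15.** *Let $n\ge1$. For every deterministic active set method there is a Lipschitz, strongly monotone, strictly T-monotone operator on which its cost is at least $2n$. Hence the least worst-case cost for Problem 2 with solvable reduced systems is exactly $2n$. It is attained by Algorithm 1 with $c=\infty$ and $L_1=U_1=\emptyset$.*

*Proof.* Apply Lemma 14 with $A=B=N$. Then every pair is admissible and $\Phi=2n-1$. The operators are strictly T-monotone by Lemma 3. The upper bound is Theorem 10(b). $\square$

A method that may announce $x^*$ without obtaining it as a basic point saves at most one system, since $x^*$ determines a pair whose basic point is $x^*$.

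**Theorem 16.** *For every deterministic active set method there is a Lipschitz, strongly monotone, strictly T-monotone operator on the unit box problem, satisfying (4) with $d=\mathbf 1$, on which its cost is at least $n+1$.*

*Proof.* Let $\eta=1/(2n)$ and $\varepsilon=\eta/4$, and let $T_i$ be the projection onto $[-\varepsilon^i,\varepsilon^i]$. For $\sigma\in\{-1,1\}^n$, put $z_i=(\sigma_i\varepsilon^i)^+$ and
$$f_i(x)=x_i-T_i\Big(\sigma_i\varepsilon^i+\eta\sum_{j<i}T_j(x_j-z_j)\Big). \tag{13}$$
The subtracted map is nondecreasing, and it is $\frac12$-Lipschitz in both the Euclidean and the maximum norm. So $f$ is strongly monotone and satisfies (Z) and (4). By (1), $x^*=z$.

Call a pair *right at $i$* if either $\sigma_i=-1$ and $i\in L$, or $\sigma_i=1$ and $i\in I$. Let $r$ be the first index at which a given pair is not right. Its basic point satisfies $x_j=z_j$ for $j<r$, and $|x_r-z_r|\ge\varepsilon^r$.

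For $i>r$, the term $\eta\sum_{j<i}T_j(x_j-z_j)$ has the sign of $x_r-z_r$, and its modulus is at least
$$\eta\Big(\varepsilon^r-\frac{\varepsilon^{r+1}}{1-\varepsilon}\Big)\ge\frac{\eta\,\varepsilon^r}2\ge2\varepsilon^i .$$
So the outer projection in (13) equals $\varepsilon^i\operatorname{sign}(x_r-z_r)$, whatever $\sigma_{r+1},\dots,\sigma_n$ are. The answer thus depends only on $\sigma_1,\dots,\sigma_r$, and the basic point is not $z$.

For $k=1,\dots,n$ in turn, choose $\sigma_k$ so that the $k$th pair is not right at $k$. Its answer is then determined by $\sigma_1,\dots,\sigma_k$, so later choices do not change it. None of the first $n$ basic points is $x^*$. $\square$

## 6. Examples

**Example 17** (the threshold for $c$). Let $K=[-1,1]^2$ and
$$f(x)=(x_1-\beta x_2,\ x_2-\beta x_1),\qquad 0<\beta<1 .$$
Here $c_*=1$ and $x^*=0$. The pair $(\{1\},\{2\})$ gives $x=(-1,1)$ and $\lambda=(-1-\beta,\,1+\beta)$. If $2c<1+\beta$, the next pair is $(\{2\},\{1\})$, and by symmetry Algorithm 1 cycles. For every $c<1$ this happens when $\beta$ is close to 1.

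So in Theorem 10(a) the threshold $c_*$ cannot be replaced by $\alpha c_*$ for any fixed $\alpha<1$. The cycle also arises from the initial guess $x^0=(-1,1)$, $\lambda^0=f(x^0)$. Thus the equivalence with Howard's algorithm stated in [7, Remark 7] does not hold.

**Example 18** (Michaelis–Menten kinetics). The test problem of [7] has bounds $0$ and $1$ and the operator
$$f_i(u)=(A_hu)_i+\frac{u_i}{1+u_i}-r_i,$$
where $A_h$ is the five-point matrix of the negative Laplacian with mesh size $h$, and $r$ is a given vector. Replace the reaction term by $u_i$ for $u_i<0$, which does not affect the solution.

Then $f$ is strongly monotone and satisfies (Z), and $c_*=4/h^2+1/2$. For $c\ge c_*$, Algorithm 1 needs at most $2n$ systems from empty active sets. Since $A_h\mathbf 1\ge0$, condition (4) holds with $d=\mathbf 1$, and Algorithm 2 needs at most $n+1$ systems.

## 7. Concluding Remarks

For continuous, strictly T-monotone operators with solvable reduced systems, the worst-case cost of deterministic active set methods on bilateral problems is exactly $2n$. The primal-dual active set method with $c=\infty$, started from empty active sets, attains it. A known direction satisfying the maximum principle (4) lowers the optimal cost to $n+1$.

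In contrast to the nested iteration of [7], the iterates of Algorithm 1 need not be monotone or feasible before termination. The lower bounds concern deterministic methods that see the operator only through the systems (2). We do not know whether randomization, or subproblems with other prescribed values, can reduce the factor 2.
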